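# Sharp Bounds on the Efficiency Loss of Two-Stage Pseudo Maximum Likelihood Estimation for Semi-Competing Risks Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arachchige, Chen and Zhou (2023) fit copula-based regression models to semi-competing risks data in two stages. We bound the ratio between the variance of their estimator's influence function and the semiparametric efficiency bound. The model is assumed correct, with independent administrative censoring and a positive copula density satisfying regularity conditions. For every differentiable functional the ratio is at most a constant $\kappa$ that depends only on the copula. For functionals of the second-stage parameters it is at most $(1+\kappa)^2/(4\kappa)$. We find $\kappa$ in closed form for the positively dependent Clayton copula and for the Gumbel, Frank and Gaussian copulas. As the marginals, covariates and censoring vary, the first bound is sharp for every copula satisfying our conditions. The second is sharp for all Gaussian copulas, for Clayton and Gumbel copulas with Kendall's $\tau\ge0.4$, and for Frank copulas with parameter at least $7.5$ in absolute value. Both bounds follow from a non-asymptotic inequality for Hellinger distances.

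## 1 Introduction

A clinical study often records the time $T$ to a non-terminal event, such as relapse, and the time $D$ to a terminal event, such as death. Death censors relapse, while relapse does not censor death. For such *semi-competing risks* data (Fine et al., 2001), Chen (2012) joined two semiparametric transformation models by a parametric copula and studied the one-stage maximum likelihood estimator (MLE).

Arachchige et al. (2023) proposed a two-stage pseudo maximum likelihood estimator (PMLE) for the same model. It fits the marginal of $D$ from the death data alone, and then fits the marginal of $T$ and the copula with the first fit held fixed. It is faster than the MLE, and its first stage does not rely on the copula. Fang and Li (2026) have since adapted it to several non-terminal events. The cost is a loss of efficiency, and the simulations of Arachchige et al. show variance ratios of up to about two. A simulation, however, cannot say how much a better estimator could gain under other covariates, marginals or censoring.

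The asymptotic variance of a PMLE goes back to Gong and Samaniego (1981) and Parke (1986). For parametric copula models, Joe (2005) analyzed the efficiency of two-stage estimation at independence and at perfect dependence, and computed it numerically in selected models. Medovikov et al. (2024) gave further numerical comparisons. Genest and Werker (2002) and Prokhorov and Schmidt (2009) gave conditions under which nothing is lost. In seemingly unrelated normal regressions with error correlation $\alpha$, joint estimation can reduce a variance by the factor $1/(1-\alpha^2)$ (Zellner, 1962). We know of no earlier bound on the loss that holds uniformly over marginal models and censoring distributions.

In this article we give such bounds and show that they are sharp. First, no regular estimator improves on the PMLE's variance by more than a factor $\kappa$, where $\kappa-1$ is the best constant in a weighted Hardy inequality determined by the copula. For the second-stage parameters the factor falls to $(1+\kappa)^2/(4\kappa)$. This expression has the form of the Kantorovich bound for least squares (Watson, 1955).

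Second, we compute $\kappa$ for the four copula families listed by Arachchige et al., taking positive dependence in the Clayton family.

Third, we construct designs in which regression coefficients approach the bounds. For the Clayton copula with $\tau=0.8$, the worst-case ratios are $93.2$ for death and $23.8$ for relapse. For the Gaussian copula with $\tau=0.4$, no design allows a second-stage variance to be reduced by even 5%.

Section 2 states the results, Section 3 evaluates the bounds, and Section 4 concludes. The proofs are in Sections S1–S4.

## 2 Method

### 2.1 Model specification

Let $A$ be the administrative censoring time and $Z$ the covariate vector. Put $C=D\wedge A$ and $X=T\wedge C$, with event indicators $\delta_D$ and $\delta_T$. We observe independent copies of $O=(X,\delta_T,C,\delta_D,Z)$. The first stage uses only $O_D=(C,\delta_D,Z)$. The model is
$$
\mathbb P(T>t,D>d\mid Z)=\mathbb C\{S_T(t|Z),S_D(d|Z);\alpha\},\qquad S_j(t|Z)=\exp[-G_j\{R_j(t)e^{\beta_j^\top Z}\}],
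$$
with known links $G_j$ and unknown baselines $R_j$, for $j=T,D$. Write $\theta_D=(\beta_D,R_D)$ and $\theta_1=(\beta_T,R_T,\alpha)$. We assume the following.

- **(A1)** $Z$ is bounded, $A\le\xi<\infty$, and $A$ is independent of $(T,D)$ given $Z$.
- **(A2)** $R_j$ is continuously differentiable and strictly increasing on $[0,\xi]$. $G_j$ is twice continuously differentiable on $[0,\infty)$ with $\dot G_j>0$. Also $R_j(0)=G_j(0)=0$.

The marginals beyond $\xi$ do not affect the law of $O$, and we take them to be absolutely continuous. Then $U=S_T(T|Z)$ and $V=S_D(D|Z)$ have joint distribution function $\mathbb C$ and are independent of $(Z,A)$.

A *design* consists of the law of $(Z,A)$, the links, and the true marginal parameters. The law of $(Z,A)$ factors out of the likelihood, so we treat it as known. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb P)$.

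### 2.2 The efficiency constant of a copula

Let $c$ be the copula density at the true $\alpha$. The Fisher information about $v$ in the law of $U$ given $V=v$ is
$$
J(v)=\int_0^1\{\partial_v\log c(u,v)\}^2c(u,v)\,du .
$$
Let $\mathcal H$ be the space of absolutely continuous $H$ on $[0,1]$ with $H(0)=H(1)=0$ and $\|H\|_{\mathcal H}^2=\int_0^1H'^2<\infty$. Define
$$
\lambda=\sup_{0\ne H\in\mathcal H}\frac{\int_0^1H^2J}{\int_0^1H'^2},\qquad \kappa=1+\lambda,\qquad \kappa_1=\frac{(1+\kappa)^2}{4\kappa}. \tag{1}
$$
By density and Fatou's lemma, the supremum may be restricted to $C_c^\infty(0,1)$. We use three conditions.

- **(C1)** $c$ is positive and continuously differentiable on $(0,1)^2$.
- **(C2)** The true $\alpha$ is an interior point at which $\alpha\mapsto\sqrt{c(\cdot,\cdot;\alpha)}$ is differentiable in $L^2$.
- **(C3)** $\lambda$ is finite, both for $c$ and for $c$ with its arguments exchanged.

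**Theorem 1.** *The following copulas, parametrized as in Arachchige et al. (2023), satisfy (C1)–(C3) and have the stated constants.*

| Copula | Range | $\kappa$ |
|---|---|---|
| Clayton | $\alpha>0$ | $1+4\alpha^2(\alpha+1)/(3\alpha+1)$ |
| Gumbel | $\alpha>1$ | $1+4\alpha^2(\alpha-1)/(3\alpha-1)$ |
| Frank | $\alpha\ne0$ | $1+\alpha^2/(3\pi^2)$ |
| Gaussian | $-1<\alpha<1$ | $1/(1-\alpha^2)$ |

**Remark 1.** The function $J$ and the uncensored scores used in our proofs are classical. They appear in the Sturm–Liouville equations for efficient estimation of a copula parameter (Bickel et al., 1993, Section 4.7; Klaassen and Wellner, 1997). We recompute $J$ for completeness. What is new is the role of (1) as an exact worst-case loss, and its evaluation.

The next result limits what relapse times can reveal about the distribution of death. Let $d_{\rm H}$ be the Hellinger distance, that is, the $L^2$ distance between root densities.

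**Theorem 2.** *Assume (A1), (C1) and $\lambda<\infty$. Consider two models with the same copula, the same law of $(Z,A)$ and the same continuous $S_T$, but arbitrary absolutely continuous laws of $D$ given $Z$. Let $P_0,P_1$ be their laws of $O$, and $Q_0,Q_1$ their laws of $O_D$. Then*
$$
d_{\rm H}^2(P_0,P_1)\le\kappa\,d_{\rm H}^2(Q_0,Q_1).
$$

### 2.3 The two-stage variance and the efficiency bound

A direction $h=(b,r)$ for $\theta_D$, with $r$ bounded, moves $\beta_D$ to $\beta_D+\epsilon b$ and $dR_D$ to $(1+\epsilon r)dR_D$. A direction $g$ for $\theta_1$ moves $(\beta_T,R_T)$ in the same way and moves $\alpha$ linearly.

**Lemma 1.** *Assume (A1)–(A2) and (C1)–(C3). Along $(g,h)$, the law of $O$ is differentiable in quadratic mean with score $s_g+m_h+t_h$. Here $s_g$ is linear in $g$, the terms $m_h,t_h$ are linear in $h$, and $m_h$ is the score of $O_D$. Moreover,*
$$
\mathbb E(s_g\mid O_D)=\mathbb E(t_h\mid O_D)=0,\qquad \|t_h\|^2\le\lambda\|m_h\|^2 . \tag{2}
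$$

Let $\mathcal S$ and $\mathcal M$ be the closures of $\{s_g\}$ and $\{m_h\}$. By (2), the map $m_h\mapsto t_h$ extends to an operator $L$ on $\mathcal M$ with $\|L\|^2\le\lambda$. The tangent space is
$$
\mathcal T=\{s+m+Lm:s\in\mathcal S,\ m\in\mathcal M\}.
$$

Let $\varphi(\theta_1,\theta_D)$ be a real functional with directional derivative $\dot\varphi(g,h)$. A *gradient* is a mean-zero $\tilde\psi\in L^2$ such that $\dot\varphi(g,h)=\langle\tilde\psi,s_g+m_h+t_h\rangle$ for all $(g,h)$. We call $\varphi$ *differentiable* if it has a gradient. Its efficiency bound is
$$
\Sigma_E=\sup_{0\neq e\in\mathcal T}\frac{\langle\tilde\psi,e\rangle^2}{\|e\|^2}. \tag{3}
$$
By the convolution theorem, the limit law of any regular estimator of $\varphi$ has variance at least $\Sigma_E$ (van der Vaart, 1998, Theorem 25.20).

The influence functions of the two stages are given in Section 2.3 of Arachchige et al. (2023). In population form they are
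$$
\psi_{\theta_D}=\mathcal I_D^{-1}\Psi_D,\qquad \psi_{\theta_1}=\mathcal I_1^{-1}(\dot\ell_{\theta_1}-\mathcal I_{1D}\psi_{\theta_D}).
$$
Here $\Psi_D,\mathcal I_D$ are the score and information of $O_D$, and $\dot\ell_{\theta_1},\mathcal I_1,\mathcal I_{1D}$ are blocks of the score and information of $O$. Without coordinates, the PMLE of $\varphi$ has influence function $\psi=\psi_1+\psi_D$, where $\psi_1\in\mathcal S$ and $\psi_D\in\mathcal M$ solve
$$
\langle\psi_1,s_g\rangle=\dot\varphi(g,0),\qquad \langle\psi_D,m_h\rangle=\dot\varphi(0,h)-\langle\psi_1,t_h\rangle . \tag{4}
$$
By (2) and the Riesz theorem, (4) has a unique solution for every differentiable $\varphi$, and $\psi$ is a gradient. We set $\Sigma_P=\|\psi\|^2$.

**Remark 2.** Our results concern $\Sigma_P$ as defined by (4). It is the asymptotic variance of the PMLE whenever the expansion of Arachchige et al. holds. We do not reprove that expansion, and the proofs below do not use it.

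### 2.4 Sharp bounds on the efficiency loss

**Theorem 3.** *Assume (A1)–(A2) and (C1)–(C3). In every design, every differentiable functional satisfies*
$$
\Sigma_E\le\Sigma_P\le\kappa\,\Sigma_E .
$$
*If the functional depends only on $(\beta_T,R_T,\alpha)$, then $\Sigma_P\le\kappa_1\Sigma_E$.*

**Theorem 4.** *Fix a copula satisfying (C1)–(C3), and let $\delta>0$. There are designs satisfying (A1)–(A2), with $A\equiv\xi$, that have the following properties.*

*(i) Both marginals are Cox models with one covariate taking three values. Some functional $\varphi=b\beta_D+\int_0^\xi b_R\,dR_D$, with $b_R$ bounded, has $\Sigma_P/\Sigma_E>\kappa-\delta$.*

*(ii) The covariate is $Z=\pm1$ with equal probabilities, $\beta_T=\beta_D=0$, and the links are smooth and linear near zero and infinity. The functional $\varphi=\beta_D$ has $\Sigma_P/\Sigma_E>\kappa-\delta$.*

*(iii) Suppose the copula is Gaussian, or Clayton or Gumbel with $\tau\ge0.4$, or Frank with $|\alpha|\ge7.5$. Then in a design of the type in (ii), the functional $\varphi=\beta_T$ has $\Sigma_P/\Sigma_E>\kappa_1-\delta$.*

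In all these designs, $\alpha$ and both baselines are unknown.

**Remark 3.** Let $\rho$ be the maximal correlation of $U$ and $V$. Section S2 shows that $\kappa\ge1/(1-\rho^2)$. Hence, under (C1)–(C3), the PMLE is efficient in every design only at independence. The Gaussian copula attains equality, so it has the smallest worst-case loss for a given maximal correlation.

Any gain over the PMLE also costs robustness. Consider a regular, asymptotically linear estimator. By Le Cam's third lemma, its influence function $\tilde\psi$ is a gradient, and a perturbation of size $n^{-1/2}$ with score $e$ shifts its limit law by $\langle\tilde\psi,e\rangle$. Define its *sensitivity* by
$$
B=\sup\{\langle\tilde\psi,e\rangle:\ \mathbb E(e\mid O_D)=0,\ \|e\|\le1\}=\|\tilde\psi-\mathbb E(\tilde\psi\mid O_D)\| .
$$
The supremum covers every local misspecification of the relapse data given the death data, including but not limited to a wrong copula. This way of trading bias against variance is that of Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022). The PMLE has sensitivity $B_P=\|\psi_1\|$.

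**Proposition 1.** *Under the assumptions of Theorem 3, every gradient $\tilde\psi$ has $B\ge B_P$ and*
$$
\|\tilde\psi\|^2\ge B^2+\Big[\sqrt{\Sigma_P-B_P^2}-\sqrt{\lambda(B^2-B_P^2)}\Big]_+^2 .
$$
*In particular, $\|\tilde\psi\|^2<\Sigma_P$ implies $B>B_P$.*

## 3 Numerical evaluation

Table 1 evaluates the bounds at the dependence levels simulated by Arachchige et al. By Theorem 4, every entry is an exact supremum over designs and functionals, up to rounding. The one exception is the starred entry, which we prove only as an upper bound.

| Copula | $\tau=0.4$ | $\tau=0.6$ | $\tau=0.8$ |
|---|---|---|---|
| Clayton | 4.32 (1.64) | 15.4 (4.37) | 93.2 (23.8) |
| Gumbel | 2.85 (1.30) | 6.77 (2.23) | 29.6 (7.90) |
| Frank | 1.58 (1.05\*) | 3.12 (1.36) | 12.2 (3.56) |
| Gaussian | 1.53 (1.05) | 2.89 (1.31) | 10.5 (3.14) |

*Table 1: The worst-case variance ratio $\kappa$, with the second-stage ratio $\kappa_1$ in parentheses.*

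Since $\kappa_1-1=\lambda^2/(4\kappa)$, the second-stage loss is of smaller order than the worst first-stage loss when dependence is weak. Under strong dependence, the ratios in the published simulations are far below the worst case.

## 4 Conclusions

Under (C1)–(C3), one Hardy constant determines the largest possible improvement on the two-stage PMLE. The proofs also show where the loss arises. The least efficiently estimated effects act on late deaths under the Clayton copula and on early deaths under the Gumbel copula. These are the regions in which the two families have tail dependence.

Three questions remain open. We have not determined the exact second-stage constant outside the ranges in Theorem 4(iii). The bound $\kappa_1$ applies to $\alpha$, but we do not claim that it is sharp for that parameter. Finally, parts (ii) and (iii) choose the links, so the worst case for a regression coefficient with Cox marginals may be smaller.

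## S1 Proof of Theorem 1

Condition (C1) is clear. In each family, differentiation shows that $|\partial_\alpha\log c|$ is bounded, locally uniformly in $\alpha$, by a multiple of
$$
1+|\log\{u(1-u)\}|+|\log\{v(1-v)\}|.
$$
The marginals are uniform for every $\alpha$, so the generalized dominated convergence theorem shows that the Fisher information for $\alpha$ is finite and continuous. Together with pointwise continuous differentiability of $\sqrt c$ in $\alpha$, this gives (C2) (van der Vaart, 1998, Lemma 7.6). All four copulas are exchangeable, so it remains to compute $\lambda$.

**Frank.** Here $\log c=\text{const}-\alpha(u+v)+2\alpha\mathbb C$. Thus
$$
\partial_v\log c=\alpha(2\partial_v\mathbb C-1),\qquad \partial_u\partial_v\log c=2\alpha c. \tag{5}
$$
Given $V=v$, the variable $\partial_v\mathbb C(U,v)$ is uniform, so $J\equiv\alpha^2/3$. Wirtinger's inequality gives $\lambda=\alpha^2/(3\pi^2)$, attained at $H(v)=\sin\pi v$.

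**Gaussian.** For $H\in C_c^\infty(0,1)$ write $H\{\Phi(y)\}=\phi(y)\eta(y)$, where $\phi=\Phi'$ is the normal density. The information about $y$ in $N(\alpha y,1-\alpha^2)$ is $\alpha^2/(1-\alpha^2)$. Hence
$$
\int H^2J=\frac{\alpha^2}{1-\alpha^2}\int\eta^2\phi,\qquad \|H\|_{\mathcal H}^2=\int(\eta'-y\eta)^2\phi=\int(\eta'^2+\eta^2)\phi .
$$
So $\lambda=\alpha^2/(1-\alpha^2)$. The supremum is approached by smooth cutoffs $0\le\eta_n\le1$ that equal one on $[-n,n]$ and have uniformly bounded derivatives.

**The exponential scale.** For the other two families put $x=-\log u$ and $y=-\log v$, and let $f(x,y)$ be the joint density on this scale. For $H\in C_c^\infty(0,1)$ write
$$
H(e^{-y})=e^{-y}\eta(y),\qquad \eta(y)=e^{y/2}\omega(y).
$$
Let $I(y)=e^{-2y}J(e^{-y})$ be the information about $y$ in the conditional law of $x$. Integration by parts gives
$$
\|H\|_{\mathcal H}^2=\int_0^\infty\eta'^2e^{-y}\,dy=\int_0^\infty(\omega'^2+\omega^2/4),\qquad \int_0^1H^2J=\int_0^\infty I\omega^2. \tag{6}
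$$
Fix $0\le\chi\in C_c^\infty(1,2)$ with $\int\chi^2=4$, and put $\chi_n(s)=n^{-1/2}\chi(s/n)$.

**Clayton.** With $N=e^{\alpha x}+e^{\alpha y}-1$, we have $f=(1+\alpha)e^{\alpha(x+y)}N^{-2-1/\alpha}$. Put $W=e^{\alpha y}/N$. The conditional survival function of $x$ is $W^{1+1/\alpha}$, which is therefore uniform given $y$. It follows that
$$
\mathbb E(W\mid y)=\frac{1+\alpha}{1+2\alpha},\qquad \mathbb E(W^2\mid y)=\frac{1+\alpha}{1+3\alpha}.
$$
The conditional score for $y$ is $1+\alpha-(1+2\alpha)W$. Its variance is
$$
I(y)\equiv I_0=\frac{\alpha^2(\alpha+1)}{3\alpha+1}.
$$
By (6), $\lambda\le4I_0$. The choice $\omega=\chi_n$ gives $\|H\|_{\mathcal H}\to1$ and $\int H^2J=4I_0$. So $\lambda=4I_0$.

**Gumbel.** Put $b=\alpha-1$ and $r=(x^\alpha+y^\alpha)^{1/\alpha}$. Given $y$, the variable $x$ has survival function $e^{y-r}(y/r)^b$ and hazard $\mu=(1+b/r)(x/r)^b$. Thus
$$
\partial_y\log\mu=-b\,(y/r)^b\,\frac{r+b+1}{r(r+b)},
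$$
which is bounded for fixed $y$. The score is the integral of this function against the counting-process martingale. Hence $I(y)=\mathbb E\{(\partial_y\log\mu)^2\mid y\}$ (Efron and Johnstone, 1990).

The conditional density of $r$ is $e^{y-r}(y/r)^b(r+b)/r$ on $(y,\infty)$. Substituting $r=ys$ gives
$$
y^2I(y)=b^2\int_1^\infty e^{-y(s-1)}s^{-3b-3}\frac{(ys+b+1)^2}{ys+b}\,ds .
$$
The last fraction equals $ys+b+2+(ys+b)^{-1}$, which is at most $ys+(b+1)^2/b$. Put
$$
I_0=\frac{b(b+1)^2}{3b+2}=\frac{\alpha^2(\alpha-1)}{3\alpha-1}.
$$
Then $y^2I(y)\to I_0$ as $y\to0$, and
$$
y^2I(y)\le I_0+\frac{b^2y}{3b+1}\le I_0(1+y).
$$
Expanding $\int\{\omega'-(\frac1{2y}-\frac12)\omega\}^2\ge0$ and integrating by parts yields
$$
\int(\omega'^2+\omega^2/4)\ge\int\frac{1+2y}{4y^2}\,\omega^2 .
$$
Hence $\lambda\le4I_0$. The choice $\omega(y)=y^{1/2}\chi_n(-\log y)$ gives $\|H\|_{\mathcal H}\to1$ and $\int H^2J\to4I_0$. So $\lambda=4I_0$. ∎

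## S2 Proofs of Theorem 2 and Lemma 1

### S2.1 Scores without censoring

For $H,K\in\mathcal H$ define
$$
\nu_H=H(V)\partial_v\log c(U,V),\qquad \sigma_H=H'(V)+\nu_H,\qquad \tilde\sigma_K=K'(U)+K(U)\partial_u\log c(U,V).
$$
Finiteness of $\lambda$ makes $J$ locally integrable, and $\int|\partial_vc|\,du\le\sqrt{J(v)}$. Since $\int c\,du=1$, Fubini's theorem gives $\int\partial_vc\,du=0$ for almost every $v$. So $\mathbb E(\nu_H\mid V)=0$ and
$$
\|\sigma_H\|^2=\|H\|_{\mathcal H}^2+\int H^2J\le\kappa\|H\|_{\mathcal H}^2. \tag{7}
$$
Under (C3), the analogous statements hold for $\tilde\sigma_K$.

We can now verify Remark 3. For $H\in C_c^\infty(0,1)$ we have $\mathbb E(\sigma_H\mid U)=\int\partial_v(Hc)\,dv=0$, and (7) extends this to $\mathcal H$. Let $p_1(U)$ and $p_2(V)$ have mean zero, variance one and correlation $\rho'$. Taking $H'=p_2$ gives
$$
1=\langle\sigma_H,p_2(V)-\rho'p_1(U)\rangle^2\le\kappa(1-\rho'^2).
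$$

For a distribution function $F$ with density $f$, define the $L^2$ isometry
$$
(\Pi_Fp)(u,d)=p\{u,F(d)\}\sqrt{f(d)}.
$$
Then $\Pi_F\sqrt c$ is the root density of a pair with copula $c$, uniform first marginal and second marginal $F$.

Let $f_\epsilon$ be densities that are positive on a common set and zero elsewhere. Suppose that they are continuously differentiable in $\epsilon$, that $F_\epsilon$ can be differentiated under the integral, and that $\int\dot f_\epsilon^2/f_\epsilon<\infty$. Set
$$
H_\epsilon(v)=\int_0^v(\dot f_\epsilon/f_\epsilon)\{F_\epsilon^{-1}(s)\}\,ds .
$$
Then $H_\epsilon\in\mathcal H$ and $\dot F_\epsilon=H_\epsilon\circ F_\epsilon$. The chain rule gives, almost everywhere,
$$
\partial_\epsilon\Pi_{F_\epsilon}\sqrt c=\tfrac12\Pi_{F_\epsilon}(\sigma_{H_\epsilon}\sqrt c),\qquad\text{with}\quad \|H_\epsilon\|_{\mathcal H}^2=\int\dot f_\epsilon^2/f_\epsilon . \tag{8}
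$$

### S2.2 Proof of Theorem 2

We first show that any two densities $f,\bar f$ on the line satisfy
$$
\|\Pi_F\sqrt c-\Pi_{\bar F}\sqrt c\|_2\le\sqrt\kappa\,\big\|\sqrt f-\sqrt{\bar f}\big\|_2. \tag{9}
$$
Assume they differ, and let $\vartheta\in(0,\pi/2]$ be the angle between their square roots. Join them by the great circle
$$
\sqrt{f_\epsilon}=\frac{\sin(\vartheta-\epsilon)\sqrt f+\sin(\epsilon)\sqrt{\bar f}}{\sin\vartheta},\qquad0<\epsilon<\vartheta .
$$
This path meets the requirements for (8). It has unit speed, so $\int\dot f_\epsilon^2/f_\epsilon=4$. By (7), (8) and Minkowski's inequality, $\epsilon\mapsto\Pi_{F_\epsilon}\sqrt c$ is a $\sqrt\kappa$-Lipschitz path on the unit sphere of $L^2$.

As $\epsilon\to0$, this path converges almost everywhere on the set where $\Pi_F\sqrt c>0$. By Fatou's lemma its inner product with $\Pi_F\sqrt c$ tends to one, so it converges in $L^2$. The same holds at the other endpoint. The angle between the endpoints is therefore at most $\sqrt\kappa\,\vartheta$. By concavity, their distance is at most
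$$
2\sin\{\min(\sqrt\kappa\,\vartheta,\pi)/2\}\le2\sqrt\kappa\sin(\vartheta/2),
$$
which proves (9).

Now condition on $(Z,A)=(z,a)$. Let $f_i$ and $S_i$ be the conditional density and survival function of $D$ in model $i$. Replace $f_i(t)$ on $t>a$ by $S_i(a)e^{-(t-a)}$, keeping the copula fixed. The joint survival function on $[0,a]^2$ is unchanged, and so is the conditional law of $O$. The squared Hellinger distance between the modified marginals is
$$
\Delta(z,a)=\int_0^a(\sqrt{f_0}-\sqrt{f_1})^2+\{\sqrt{S_0(a)}-\sqrt{S_1(a)}\}^2 .
$$

Apply (9) to the pair $(U,-D)$. Given $(z,a)$, the observation $O$ is the same function of this pair in both models. Taking a function of the data does not increase Hellinger distance. Integrating over $(Z,A)$ and then discarding $A$ therefore gives $d_{\rm H}^2(P_0,P_1)\le\kappa\,\mathbb E\Delta(Z,A)$.

Given $Z=z$, the law $Q_i$ has the two parts $f_i(t)\mathbb P(A\ge t\mid z)\,dt$ and $S_i(t)\mathbb P(A\in dt\mid z)$. Hence $\mathbb E\Delta(Z,A)=d_{\rm H}^2(Q_0,Q_1)$. ∎

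### S2.3 Proof of Lemma 1

Along each path, hold fixed the law of $D$ given $Z$ and $D>\xi$, and do the same for $T$. Continue to compute $U,V$ from the true marginals. Then $O$ is a fixed function of $(U,V,Z,A)$.

Given $Z=z$, let $f_\epsilon$ be the density of $V$ along the path. By (A1)–(A2), $f_\epsilon$ is continuously differentiable in $\epsilon$ near zero, uniformly in $(v,z)$, with bounded derivative and $f_0=1$. Therefore $\Pi_{F_\epsilon}$ converges strongly to the identity: this is clear on continuous functions and extends by isometry. In (8), write $H_z=H_0$. Then
$$
\|H_\epsilon-H_z\|_{\mathcal H}=\big\|\dot f_\epsilon/\sqrt{f_\epsilon}-\Pi_{F_\epsilon}H_z'\big\|_2\to0 .
$$
Integrating (8) and using (7), we get
$$
\Pi_{F_\epsilon}\sqrt c=\sqrt c+\tfrac\epsilon2\sigma_{H_z}\sqrt c+o(\epsilon)\quad\text{in }L^2.
$$
The same argument in the first coordinate gives a function $K_z\in\mathcal H$ and the score $\tilde\sigma_{K_z}$.

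The root density of $(U,V)$ is obtained by applying both isometries to $\sqrt{c(\cdot,\cdot;\alpha+\epsilon\dot\alpha)}$. By (C2) and strong convergence of the isometries, it is differentiable in $L^2$, with score
$$
\tilde\sigma_{K_z}+\dot\alpha\,\sigma_\alpha+\sigma_{H_z},
$$
where $\sigma_\alpha$ is the score in (C2). The difference quotients are bounded uniformly in $z$. By dominated convergence, differentiability also holds for the law of $(U,V,Z,A)$.

Differentiability in quadratic mean passes to any function of the data, with the score replaced by its conditional expectation (van der Vaart, 1998, Lemma 25.34). Thus
$$
s_g=\mathbb E(\tilde\sigma_{K_Z}+\dot\alpha\sigma_\alpha\mid O),\qquad m_h+t_h=\mathbb E(\sigma_{H_Z}\mid O),\qquad m_h=\mathbb E\{H_Z'(V)\mid O_D\}. \tag{10}
$$
These formulas give $\mathbb E(t_h\mid O_D)=0$. Also $\mathbb E(s_g\mid O_D)=0$, because $g$ does not move the law of $O_D$.

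Finally, apply Theorem 2 along $(0,h)$, divide by $\epsilon^2$ and let $\epsilon\to0$. This gives $\|m_h\|^2+\|t_h\|^2\le\kappa\|m_h\|^2$. ∎

## S3 Proofs of Theorem 3 and Proposition 1

By (2), both $\mathcal S$ and the range of $L$ are orthogonal to every function of $O_D$, and in particular to $\mathcal M$. Let $P_\perp$ be the orthogonal projection onto $\mathcal S^\perp$.

**Proof of Theorem 3.** Since $\psi$ is a gradient, $\Sigma_E\le\Sigma_P$. Assume $\psi\ne0$. The element $e=\psi_1+\psi_D+P_\perp L\psi_D$ belongs to $\mathcal T$, and its three terms are orthogonal. Hence
$$
\langle\psi,e\rangle=\Sigma_P,\qquad \|e\|^2\le\Sigma_P+\lambda\|\psi_D\|^2\le\kappa\Sigma_P .
$$
By (3), $\Sigma_E\ge\Sigma_P/\kappa$.

Now suppose $\varphi$ depends only on $\theta_1$, and scale it so that $\|\psi_1\|=1$. By (4), $\psi_D=-L^*\psi_1$. Put $a=\|\psi_D\|^2\le\lambda$, so that $\Sigma_P=1+a$ and $\langle\psi_1,L\psi_D\rangle=-a$. Take
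$$
e=\psi_1+\kappa^{-1}(\psi_D+L\psi_D)\in\mathcal T.
$$
Then $\langle\psi,e\rangle=1$ and
$$
\|e\|^2\le1-\frac{2a}\kappa+\frac{(1+\lambda)a}{\kappa^2}=1-\frac a\kappa .
$$
It follows that
$$
\frac{\Sigma_P}{\Sigma_E}\le\frac{(1+a)(\kappa-a)}{\kappa}\le\frac{(1+\kappa)^2}{4\kappa}. \qquad ∎
$$

**Proof of Proposition 1.** Write $\tilde\psi=\tilde\psi_D+\psi_1+e$, where $\tilde\psi_D=\mathbb E(\tilde\psi\mid O_D)$. The difference $\tilde\psi-\psi$ is orthogonal to $\mathcal T$. Testing it against $\mathcal S$ shows that $e\perp\mathcal S$, so $B^2=B_P^2+\|e\|^2$. Testing it against $\psi_D+L\psi_D$ gives
$$
\|\psi_D\|^2=\langle\tilde\psi_D,\psi_D\rangle+\langle e,L\psi_D\rangle\le\big(\|\tilde\psi_D\|+\sqrt\lambda\|e\|\big)\|\psi_D\| .
$$
The claim follows from $\|\tilde\psi\|^2=B^2+\|\tilde\psi_D\|^2$ and $\|\psi_D\|^2=\Sigma_P-B_P^2$. ∎

## S4 Proof of Theorem 4

If $\lambda=0$, all ratios equal one, so assume $\lambda>0$. Take $0\le H\in C_c^\infty(0,1)$ with $\|H\|_{\mathcal H}=1$, and put $\Lambda=\|\nu_H\|^2=\int H^2J$. Taking absolute values and smoothing in (1) shows that $\Lambda$ can be arbitrarily close to $\lambda$. Define $\eta_H$ by $H(e^{-y})=e^{-y}\eta_H(y)$.

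We construct designs indexed by $k\to\infty$, with $A\equiv\xi=1$. Within each construction, the law of $(U,V,Z)$ does not depend on $k$. Both event times will be observed on
$$
E_k=\{-\log U\le-k\log V,\ -\log V\le k\},
$$
and $\mathbb P(E_k)\to1$. The event $E_k$ is determined by $O$, and on it $(U,V)$ is determined by $O$. For any $p\in L^2(U,V,Z)$ we therefore have
$$
\|\mathbb E(p\mid O)-p\|\le2\|p\,1_{E_k^c}\|\to0.
$$
The same argument applies to $O_D$ and functions of $(V,Z)$. Thus, if $H_z\to\bar H_z$ and $K_z\to\bar K_z$ in $\mathcal H$ for each of the finitely many $z$, and $\dot\alpha=0$, then (7) and (10) give
$$
m_h\to\bar H_Z'(V),\qquad t_h\to\nu_{\bar H_Z},\qquad s_g\to\tilde\sigma_{\bar K_Z}\quad\text{in }L^2. \tag{11}
$$

The convention of Section S2.3 makes $H_z$ linear on $[0,S_D(1|z)]$, and similarly for $K_z$. This operation is an orthogonal projection in $\mathcal H$. It converges strongly to the identity as the interval shrinks, so it does not affect the limits below.

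### S4.1 Proof of part (i)

Let $Z$ be uniform on $\{1,2,3\}$. Let $T$ have constant hazard $k^4$ and $D$ constant hazard $k^Z$. These are Cox models with $\beta_T=0$, $\beta_D=\log k$ and $R_D(t)=t$.

Put $(w_1,w_2,w_3)=(1,-2,1)$. Take the direction $h=(0,r)$ with
$$
r(t)=-\sum_{j=1}^3w_j\eta_H'(k^jt).
$$
In group $z$, the corresponding function $\eta$ in (6) has derivative $\sum_jw_j\eta_H'(k^{j-z}y)$. This converges boundedly to $w_z\eta_H'(y)$, so $H_z\to w_zH$. By (11),
$$
m_h\to w_ZH'(V),\qquad t_h\to w_Z\nu_H .
$$

Since $\beta_T=0$, every $s_g$ has the form $p_0(U,V)+Zp_1(U,V)$ on $E_k$. Also $\mathbb Ew_Z=\mathbb E(Zw_Z)=0$. Hence $w_Z\nu_H1_{E_k}$ is orthogonal to all of $\mathcal S$, and so
$$
\|P_\perp t_h\|^2/\|m_h\|^2\to\Lambda .
$$

Consider the derivative whose PMLE influence function is $\psi=m_h+L^*P_\perp t_h\in\mathcal M$. Another gradient of this derivative is $m_h+P_\perp t_h$. With $N=\|m_h\|^2+\|P_\perp t_h\|^2$, we obtain
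$$
\Sigma_E\le N,\qquad \Sigma_P\ge\frac{\langle\psi,m_h\rangle^2}{\|m_h\|^2}=\frac{N^2}{\|m_h\|^2}.
$$
So $\Sigma_P/\Sigma_E\ge N/\|m_h\|^2\to1+\Lambda$.

It remains to realize this by a functional of the stated form. Both variances are continuous in $\psi\in\mathcal M$, so we may replace $\psi$ by a nearby score $m_{(b_1,r_1)}$. In the Cox model,
$$
\langle m_{(b_1,r_1)},m_{(b_2,r_2)}\rangle=\mathbb E\int_0^1\{b_1Z+r_1(t)\}\{b_2Z+r_2(t)\}1(C\ge t)e^{\beta_DZ}\,dR_D(t).
$$
As a function of $(b_2,r_2)$, this is the derivative of $b\beta_D+\int b_R\,dR_D$ for a constant $b$ and a bounded $b_R$. ∎

### S4.2 Proof of part (ii)

Let $Z=\pm1$ with equal probabilities, and let $\beta_T=\beta_D=0$. Take a nonzero $K\in C_c^\infty(0,1)$ with $K\ge0$. Define the link for death through its inverse,
$$
G_D^{-1}(y)=y\exp\int_0^y\Big\{\frac1{s+k\eta_H(s)}-\frac1s\Big\}ds,
$$
and define $G_T$ in the same way from $K$. These links are smooth, have positive derivative, and are linear near zero and infinity. Put $R_D(t)=G_D^{-1}(kt)$ and $R_T(t)=G_T^{-1}(k^2t)$. Then $D$ and $T$ have constant hazards $k$ and $k^2$.

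At $x=G_D^{-1}(y)$ we have $x\dot G_D(x)=y+k\eta_H(y)$. Moving $\beta_D$ at speed $-1/k$ therefore gives
$$
H_z(v)=z\{H(v)-k^{-1}v\log v\}\to zH(v)\quad\text{in }\mathcal H.
$$
Likewise, moving $\beta_T$ at speed $-1/k$ gives $K_z\to zK$. By (11), the corresponding scores converge:
$$
m_h\to ZH'(V),\qquad t_h\to Z\nu_H,\qquad s_g\to Z\tilde\sigma_K .
$$

For every $k$, these three scores are odd in $Z$. The scores $s_g,m_h,t_h$ belonging to $\alpha$ and to the two baselines are even in $Z$, and hence orthogonal to them. Thus the solutions of (3) and (4) for $\beta_T$ and $\beta_D$ are those of the model with only these two unknown parameters.

Put
$$
a=a(K)=\frac{\langle\tilde\sigma_K,\nu_H\rangle^2}{\|\tilde\sigma_K\|^2}\le\Lambda .
$$
After rescaling the parameters, the first-stage information tends to one. The joint information for $(\beta_T,\beta_D)$ tends to the nonsingular matrix
$$
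\begin{pmatrix}1&\pm\sqrt a\\ \pm\sqrt a&1+\Lambda\end{pmatrix}.
$$
Inverting it and solving (4), we find
$$
\frac{\Sigma_P}{\Sigma_E}\to1+\Lambda-a\quad\text{for }\beta_D,\qquad \frac{\Sigma_P}{\Sigma_E}\to\frac{(1+a)(1+\Lambda-a)}{1+\Lambda}\quad\text{for }\beta_T. \tag{12}
$$
If $K$ is supported in an interval $\mathcal J$, then $a(K)\le\|\nu_H1(U\in\mathcal J)\|^2$. This tends to zero with the length of $\mathcal J$. Taking $\Lambda$ close to $\lambda$ and $\mathcal J$ short proves (ii). ∎

### S4.3 Proof of part (iii)

At $a=\Lambda/2$, the second limit in (12) is $(2+\Lambda)^2/\{4(1+\Lambda)\}$. This tends to $\kappa_1$ as $\Lambda\to\lambda$. The map $a(K)$ is continuous along the segment from $K=H$ to a nonnegative, nonzero $K$ with short support. By the intermediate value theorem, it is enough to arrange that $a(H)>\Lambda/2$.

Integration by parts in $u$ gives $\langle\tilde\sigma_H,\nu_H\rangle=-\Gamma(H)$, where
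$$
\Gamma(H)=\iint H(u)H(v)\,(\partial_u\partial_v\log c)\,c\,du\,dv .
$$
By exchangeability, $\|\tilde\sigma_H\|^2=1+\Lambda$. It therefore suffices to find nonnegative $H_n\in C_c^\infty(0,1)$ such that $\|H_n\|_{\mathcal H}\to1$, $\int H_n^2J\to\lambda$, and
$$
\liminf_n\frac{\Gamma(H_n)^2}{\lambda(1+\lambda)}>\frac12. \tag{13}
$$
We use the extremal functions of Section S1.

**Gaussian.** On the normal scale, the mixed derivative of the log density is $\alpha/(1-\alpha^2)$. Hence $\Gamma(H_n)\to\alpha/(1-\alpha^2)$, and the ratio in (13) tends to one.

**Clayton and Gumbel.** Use the upper sign for Clayton and the lower sign for Gumbel. Put
$$
q=\pm\frac1{2\alpha},\qquad \gamma(s)=\alpha(\alpha\pm1)(2\alpha\pm1)\{2\cosh(\alpha s/2)\}^{-4-2q}.
$$
On the exponential scale, $\Gamma=\iint\eta(x)\eta(y)f\,\partial_x\partial_y\log f\,dx\,dy$.

For Clayton, $\partial_x\partial_y\log f=\alpha(1+2\alpha)e^{\alpha(x+y)}N^{-2}$, with $N$ as in Section S1. Since $N\le e^{\alpha x}+e^{\alpha y}$,
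$$
e^{(x+y)/2}f\,\partial_x\partial_y\log f\ge\gamma(x-y).
$$

For Gumbel, $\log f=(\alpha-1)\log(xy)+\Omega(\log r)$, where
$$
\Omega(l)=-e^l+(1-2\alpha)l+\log(e^l+\alpha-1).
$$
Differentiating gives
$$
xy\,\partial_x\partial_y\log f=(xy)^\alpha r^{-2\alpha}(\Omega''-\alpha\Omega')(\log r).
$$
The last factor tends to $\alpha(2\alpha-1)$ as $r\to0$. Hence, uniformly as $r\to0$,
$$
e^{(x+y)/2}(xy)^{3/2}f\,\partial_x\partial_y\log f=\{1+o(1)\}\,\gamma(\log x-\log y).
$$

After a logarithmic change of variables in the Gumbel case, both families satisfy
$$
\liminf_n\Gamma(H_n)\ge\lim_n\iint\chi_n(s)\chi_n(s')\gamma(s-s')\,ds\,ds'=4\int\gamma .
$$
With $\mathrm B$ the beta function,
$$
4\int\gamma=4(\alpha\pm1)(2\alpha\pm1)\mathrm B(2+q,2+q)=\frac{(1+q)^2(1+2q)}{q^2(3+2q)}\,\mathrm B(1+q,1+q).
$$
Theorem 1 gives
$$
\lambda=\frac{1+2q}{q^2(3+2q)},\qquad 1+\lambda=\frac{(1+q)(1+q+2q^2)}{q^2(3+2q)}.
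$$
By Jensen's inequality, $\mathrm B(1+q,1+q)=\int_0^1\{u(1-u)\}^qdu\ge e^{-2q}$. The left side of (13) is therefore at least
$$
\varrho(q)=\frac{e^{-4q}(1+q)^3(1+2q)}{1+q+2q^2}.
$$

The restriction $\tau\ge0.4$ means $\alpha\ge4/3$ for Clayton and $\alpha\ge5/3$ for Gumbel. Thus $q\in[-3/10,3/8]$. On this interval,
$$
(\log\varrho)'(q)=-q\Big\{\frac3{1+q}+\frac4{1+2q}+\frac{3-2q}{1+q+2q^2}\Big\}
$$
has the sign of $-q$, so $\varrho$ is smallest at an endpoint. Since $\varrho(-3/10)>0.51$ and $\varrho(3/8)>0.61$, (13) holds.

**Frank.** Take $H(v)=\sqrt2\sin(\pi v)/\pi$, extended by zero outside $[0,1]$. It is a limit in $\mathcal H$ of nonnegative functions in $C_c^\infty(0,1)$, and $\Gamma$ is continuous by (5). So we may check (13) at $H$ itself. Since $c(u,v;-\alpha)=c(1-u,v;\alpha)$ and $H(1-u)=H(u)$, we may assume $\alpha>0$. Then
$$
c=\frac{\alpha(1-e^{-\alpha})e^{-\alpha(u+v)}}{(e^{-\alpha u}+e^{-\alpha v}-e^{-\alpha(u+v)}-e^{-\alpha})^2}\ge\frac{\alpha(1-e^{-\alpha})}{[2\cosh\{\alpha(u-v)/2\}]^2}.
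$$
For every real $s$,
$$
\int H(v+s)H(v)\,dv=\|H\|_2^2-\tfrac12\|H(\cdot+s)-H\|_2^2\ge\pi^{-2}-s^2/2 .
$$
The function $\{2\cosh(s/2)\}^{-4}$ has integral $1/6$ and second moment $(\pi^2-6)/18$. By (5),
$$
\Gamma(H)=2\alpha\iint H(u)H(v)c^2\ge(1-e^{-\alpha})^2\Big(\lambda-\frac{\pi^2-6}{18}\Big).
$$
For $\alpha\ge7.5$ we have $\lambda\ge1.89$ and $\Gamma(H)\ge0.998(\lambda-0.215)$. The resulting lower bound on $\Gamma^2/\{\lambda(1+\lambda)\}$ increases with $\lambda$ and exceeds $0.51$ at $\lambda=1.89$. This proves (13). ∎
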